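# Optimal Support Stability Bounds for Sparse Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Li sharpened their risk bound for Iterative Hard Thresholding (IHT) by showing that, under a margin condition, IHT returns one fixed support with high probability. We determine how much of this stability can be kept without the margin condition, by any algorithm and with any amount of data. The learner selects at most $k$ of $p$ features and must nearly match the best $s$-sparse model, for losses with condition number $\kappa$. For small accuracy parameters, the best probability of returning one fixed accurate support is: 1) $\Theta(p^{-j})$ whenever $s$ divides $k$, where $j$ is the least positive integer with $\kappa k(s-j)^2\le s(k-j)^2$; 2) exactly $1/\binom ps$ when $k=s$ and $\kappa>1$; and 3) of order $k/(\kappa sp)$ when $k\ge\kappa s$ and $s\ge2$. IHT itself guarantees only $1/\binom pk$. The lower bounds come from a fixed-point argument, and the matching upper bounds from a continuous sunflower decomposition of the near-optimal supports.

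## 1 Introduction

Let $F(w)=\mathbb E_{\xi\sim D}[\ell(w;\xi)]$ be a convex risk on $\mathbb R^p$, and let $F_S$ be its empirical version on an i.i.d. sample $S$ of size $n$. Sparse risk minimization asks for a $k$-sparse vector $w$ with small *sparse excess risk*
$$F(w)-F^*,\qquad F^*:=\min_{\|v\|_0\le s}F(v),\qquad 1\le s\le k<p.$$
The minimizer of $F$ need not be sparse. A standard method is IHT [5], which iterates
$$w^{(t)}=\mathrm H_k\big(w^{(t-1)}-\eta\nabla F_S(w^{(t-1)})\big),$$
where $\mathrm H_k$ keeps the $k$ entries of largest magnitude.

### 1.1 Problem and motivation

Yuan and Li [22] identify the variability of the selected support as the main obstacle to a stability analysis of IHT. They assume $k\ge32\kappa^2s$ and handle the obstacle in two ways.

Their Theorem 1 takes a union bound over all $\binom pk$ supports, which puts $k\log(ep/k)$ into the risk bound. Their Theorem 2 assumes *IHT-stability*: every thresholding step of IHT on the population risk has a margin. The empirical algorithm then returns a single deterministic support with high probability, and the term $k\log(ep/k)$ disappears.

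The two arguments thus use $\binom pk$ candidate supports and one candidate support, respectively. This suggests the following question.

> *Without a margin condition, how concentrated can the support of an accurate sparse learner be?*

We write $1/N_\epsilon$ for the largest probability with which a learner can guarantee to return one fixed support, depending on $D$, whose sparse excess risk is at most $\epsilon$.

### 1.2 Overview of our work and main results

The answer is governed by the critical condition numbers
$$\kappa_j:=\frac{s\,(k-j)^2}{k\,(s-j)^2}\quad(0\le j<s),\qquad \kappa_s:=\infty. \tag{1}$$
This sequence is nondecreasing and starts at $\kappa_0=k/s$.

Theorem 1 shows that $\kappa>\kappa_j$ forces $N_\epsilon=\Omega(p^{j+1})$. Theorem 4 shows that $\kappa\le\kappa_j$ allows $N_\epsilon=O(p^j)$, for $j\ge1$ and $s\mid k$. The exponent of $p$ is therefore an integer that jumps exactly at the values (1). For example, when $s=4$ and $k=8$, it rises from 1 to 4 with jumps at $\kappa=49/18$, $9/2$ and $25/2$.

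Theorems 2 and 3 treat the range $k\ge\kappa s$, which contains the setting of [22]. There we also obtain the dependence on $k$, $s$ and $\kappa$.

| Result | Regime | Optimal $N_\epsilon$ |
|---|---|---|
| Theorem 1 | $k=s$, $\kappa>1$ | $\binom ps$ |
| Corollary 2 | $s\mid k$, $\kappa_{j-1}<\kappa\le\kappa_j$ | $\Theta(p^j)$ |
| Corollary 1 | $k\ge\kappa s$, $s\ge2$ | $\Theta(\kappa sp/k)$ |
| Corollary 1 | $s\mid k$, $\kappa=1$ | $\lceil ps/k\rceil$ |

*Table 1: Main results for small $\epsilon$. The $\Theta$ statements concern large $p$. The constants in the third row are absolute.*

### 1.3 Paper organization

Section 2 reviews related work. Sections 3 and 4 present the lower and upper bounds. Section 5 compares them with [22] and states their limits, and Section 6 concludes. Full proofs are in the appendices.

## 2 Related Work

**Sparsity relaxation.** IHT matches the best $s$-sparse objective value with $k=O(\kappa^2s)$ [14, 18]. Axiotis and Sviridenko [3] achieve $k=O(\kappa s)$. Lin, Mirrokni and Woodruff [17] show, under a small-set expansion hypothesis, that no polynomial-time method improves the exponent of $\kappa$. Their hard objectives, like ours, combine a constant linear term with a support of low curvature. These results concern computation, whereas our lower bounds allow unlimited computation. The sparsification step in Theorem 3 is a variant of Maurey's argument, used in this setting in [20].

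**Stability of feature selection.** Xu, Caramanis and Mannor [21] show that identifying redundant features conflicts with uniform stability. Stability selection [19] and the inflated argmax [1] stabilize a given selector by resampling. The recent work [23] studies reproducibility and bagging through the selection probabilities of individual features. We study the probability of the whole support under an excess risk requirement. To our knowledge, its optimal value has not been determined before.

**Global stability and list replicability.** Our stability measure is the global stability of [6], applied to supports. Its list form and the use of fixed-point theorems to bound it are due to [7, 8]. The link with covering dimension is developed in [4]. Lemmas 2 and 3 adapt these ideas. Applied directly to the risks of all $s$-sparse models, they give an upper bound of order $p^s$. For $s=1$, the topological content of Theorem 2(a) is Karasev's central point theorem [15].

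**Sunflowers and spread families.** Lemma 4 uses the Erdős–Rado lemma [10] and the classical device of replacing a sunflower by its core. It is related to the spread families of [2] and the spread approximations of [16]. The additional property we need is that the decomposition be exact and continuous in the underlying measure.

## 3 Lower Bounds on Support Stability

### 3.1 Preliminaries

**Definition 1 (Loss classes).** $\mathcal L_\kappa$ is the set of differentiable convex functions $f:\mathbb R^p\to\mathbb R$ with $f(0)=0$, $\|\nabla f(0)\|_\infty\le1$ and
$$\tfrac12\|w-w'\|^2\le f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\le\tfrac\kappa2\|w-w'\|^2\quad\text{for all }w,w'. \tag{2}$$
The larger class $\mathcal L^{\rm res}_\kappa$ requires (2) only when $\|w-w'\|_0\le2k$.

We identify a data point with its loss function. A *problem* is a distribution $D$ on $\mathcal L_\kappa$, unless $\mathcal L^{\rm res}_\kappa$ is specified.

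**Remark 1.** On the $k$-sparse vectors of norm at most $\sqrt k$, these losses are bounded and Lipschitz, with constants depending only on $k$ and $\kappa$. They are nonnegative there after adding $k/2$. Every empirical risk satisfies the restricted strong convexity and smoothness conditions of [22].

Let $\mathcal J=\{J\subseteq[p]:|J|\le k\}$. For $J\in\mathcal J$, put
$$F(J):=\min_{\operatorname{supp}(w)\subseteq J}F(w),\qquad \Delta_F(J):=F(J)-F^*.$$
We call $J$ *$\epsilon$-accurate* if $\Delta_F(J)\le\epsilon$. The support of any $k$-sparse vector with sparse excess risk at most $\epsilon$ is $\epsilon$-accurate.

Throughout, $\epsilon>0$, $\beta:=\kappa-1$, the letter $A$ denotes an $s$-subset of $[p]$, and $v_J$ is the restriction of a vector $v$ to $J$.

**Definition 2 (Support stability).** A *selector* is a possibly randomized map $\mathcal A$ from samples to $\mathcal J$. Define
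$$\frac1{N_\epsilon}:=\sup_{n,\mathcal A}\ \inf_D\ \max_{J:\,\Delta_F(J)\le\epsilon}\ \mathbb P_{S\sim D^n}\big(\mathcal A(S)=J\big).$$
We say that *list size $N$ is achievable* if, for every $\delta>0$, there are $n$ and $\mathcal A$ with the following property. Each problem has a list of at most $N$ $\epsilon$-accurate sets that contains $\mathcal A(S)$ with probability at least $1-\delta$.

If list size $N$ is achievable, then $N_\epsilon\le N$. Empirical best subset selection achieves list size $\binom ps$. We prove lower bounds for $N_\epsilon$ and upper bounds for the list size, so our results apply to both notions.

**An illustrating example.** Take $\ell(w;\xi)=\frac12\|w\|^2-\langle\xi,w\rangle$, with $\xi$ uniform on $[0,1]^p$. Let $J$ index the $k$ largest entries of the sample mean $\bar\xi$. By induction, as in [22, Section 3.3], IHT started at zero with $\eta\in(0,1]$ satisfies $w^{(t)}=(1-(1-\eta)^t)\bar\xi_J$. By symmetry, its support is uniform over all $\binom pk$ sets, for every $n$ and every $t\ge1$.

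### 3.2 A lower bound above each critical condition number

**Theorem 1.** *Let $0\le j<s$ and $\kappa>\kappa_j$. If*
$$\epsilon<\epsilon_j:=\frac{k(s-j)^2}{2(ks-j^2)}\Big(1-\frac{\kappa_j}\kappa\Big),$$
*then*
$$N_\epsilon\ \ge\ \frac{\binom p{j+1}}{\binom s{j+1}\binom k{j+1}}.$$
*In particular, if $k=s$, $\kappa>1$ and $\epsilon<\epsilon_{s-1}$, then $N_\epsilon=\binom ps$.*

*Proof in sketch.* Given a short list of supports, we lower the curvature of the risk along every $s$-set that meets no listed support in more than $j$ elements. A counting argument shows that such sets exist. When $\kappa>\kappa_j$, they outperform the listed supports. We make this response continuous in the output probabilities of the selector. Brouwer's theorem then gives a problem that is the response to its own list. See Appendix B.1. ∎

**Remark 2.** The accuracy $\epsilon_j$ depends on neither $p$ nor $n$. The hard problem may depend on $n$ and on the selector.

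### 3.3 A lower bound under large sparsity relaxation

Theorem 1 does not apply when $k\ge\kappa s$. A linear dependence on $p$ remains in that range.

**Theorem 2.**

*(a) For every $\kappa\ge1$ and $\epsilon<1/(2p^2)$, we have $N_\epsilon\ge\lceil ps/k\rceil$.*

*(b) Suppose that $k\ge\kappa s$ and*
$$X:=\Big(s+(\kappa-1)\frac{(s-1)^2}s-2\kappa\epsilon\Big)\frac pk>0.$$
*Then $N_\epsilon\ge X-ks\sqrt X$.*

*Proof in sketch.* We place the signal on the features that the selector uses least. Distributions on lists of size $N$ form a space of dimension $N-1$. Hence, after a generic perturbation, at most $N$ features can tie, and a signal on about $N$ features can be chosen continuously. An average listed support captures only about $Nk/p$ of them. For (b), we also plant supports of low curvature within the signal. See Appendix B.2. ∎

**Implication for sparse linear regression.** The proof of (a) uses only the risks $\frac12\|w-g\|^2+\text{const}$ and a data distribution that is continuous in $g$ in total variation. It therefore applies to linear regression with standard Gaussian design and Gaussian noise. This is the example used in [22] to illustrate IHT-stability.

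## 4 Matching Upper Bounds

Both upper bounds construct a continuous statistic of the risk that has few nonzero entries and determines an accurate support. Dimension theory converts such a statistic into a short list.

### 4.1 Large sparsity relaxation

**Theorem 3.** *Let $s'=\lceil\kappa s\rceil\le k$. For every $\epsilon>0$, list size*
$$\Big\lceil\frac p{\lfloor k/s'\rfloor}\Big\rceil$$
*is achievable. The same holds on $\mathcal L_\kappa^{\rm res}$ with $s'=\lceil4\kappa s\rceil\le k$.*

*Proof in sketch.* Average the near-optimal $s$-sparse models and take one gradient step. Then apply hard thresholding to fixed blocks of coordinates. Only the block norms are needed to choose the support. See Appendix B.3. ∎

Since $s+\beta(s-1)^2/s\ge\kappa s(1-1/s)^2$, Theorems 2 and 3 give the following.

**Corollary 1.** *If $\kappa=1$, $s\mid k$ and $\epsilon<1/(2p^2)$, then $N_\epsilon=\lceil ps/k\rceil$. If $s\ge2$, $k\ge\kappa s$ and $\epsilon\le s/16$, then for all sufficiently large $p$,*
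$$\frac{\kappa sp}{9k}\le N_\epsilon\le\frac{5\kappa sp}k.$$

### 4.2 All condition numbers

**Theorem 4.** *Let $s\mid k$, $1\le j\le s$ and $\kappa\le\kappa_j$. For every $\epsilon>0$, list size $Cp^j$ is achievable, where $C$ depends only on $s,k,\kappa,\epsilon$. If $\kappa<\kappa_j$, then $C$ does not depend on $\epsilon$.*

*Proof in sketch.* Put a distribution, continuous in $F$, on the near-optimal supports. Split it into $O(p^j)$ pieces so that, within each piece, every feature is either certain or rare. Each piece yields a quadratic majorant of $F$, of which we record $O(1)$ numbers. An operator inequality shows that these numbers certify the accuracy of some union of $k/s$ near-optimal supports. The inequality has slack when $\kappa<\kappa_j$. See Appendix B.4. ∎

**Corollary 2.** *Fix $s\mid k$ and $\kappa\ge1$, and let $j$ be the least positive integer with $\kappa k(s-j)^2\le s(k-j)^2$. For every sufficiently small fixed $\epsilon$,*
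$$N_\epsilon=\Theta(p^j)\qquad\text{as }p\to\infty.$$

*Proof.* The upper bound is Theorem 4. For $j\ge2$, the lower bound is Theorem 1 with $j-1$ in place of $j$. For $j=1$, apply Theorem 2(b) to $\mathcal L_1\subseteq\mathcal L_\kappa$. ∎

## 5 Discussions

### 5.1 Comparison with the stability analysis of IHT

**The margin condition.** Under the relaxation $k\ge32\kappa^2s$ of [22], and for $s\ge2$, the optimal list size has order $\kappa sp/k$. This also holds under restricted curvature conditions, by the second part of Theorem 3. No modification of IHT can therefore recover the single-support conclusion of [22, Lemma 8] without a further assumption.

**The union bound.** For IHT itself, all $\binom pk$ supports can be equally likely. For the best selector, a union bound over the list costs $\log(\kappa sp/k)+O(1)$ in place of $k\log(ep/k)$. In the setting of Corollary 2, it costs $j\log p+O(1)$. These are limits on support stability and on arguments based on it. They are not lower bounds on the excess risk.

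### 5.2 Scope of the results

Theorem 1 holds for every $k$. Theorem 4 assumes $s\mid k$ and the global condition (2). For other $k$, it can be applied with $s\lfloor k/s\rfloor$, but the exponents may then differ.

Our selectors are not claimed to be efficient, and we do not quantify their sample size. Replicability with shared randomness [13] is a different requirement, which our lower bounds do not exclude.

The hard losses in Theorem 1 are not quadratic. This is necessary for exponents above 2, since Lemma 3 applied to the coefficients of a quadratic gives list size $O(p^2)$.

## 6 Conclusions

Sparsity relaxation is usually introduced to make optimization tractable. It also controls how reproducible an accurate support can be when data and computation are unlimited. For integer relaxation factors, the optimal probability of reproducing a support is of order $p^{-j}$, with transitions at the condition numbers (1). The exact transitions for other relaxation factors remain open, as does the sample size needed to attain the optimal lists.

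## Appendix A. Some Auxiliary Lemmas

**Lemma 1 (Compactness).** *The classes $\mathcal L_\kappa$ and $\mathcal L_\kappa^{\rm res}$ are convex, and they are compact under locally uniform convergence of values and gradients. For $J\in\mathcal J$, the minimizer $w^J$ defining $F(J)$ is unique, satisfies $\|w^J\|\le\sqrt{|J|}$, and is continuous in $F$.*

*Proof.* Convexity of the classes is clear. For $f$ in either class,
$$f(w+h)\le\frac1p\sum_if(w+ph_ie_i)\le f(w)+\langle\nabla f(w),h\rangle+\frac{p\kappa}2\|h\|^2.$$
Since $f$ is convex, its gradient is therefore $p\kappa$-Lipschitz. Compactness follows from the Arzelà–Ascoli theorem. Strong convexity on $J$ gives uniqueness and $\|w^J\|\le\|(\nabla F(0))_J\|$. Continuity follows from uniqueness and this bound. ∎

In particular, $F$ and $F_S$ belong to the same class as the losses.

Let $\Phi_N$ be the compact set of probability vectors on $\mathcal J$ with at most $N$ nonzero entries. We call $J$ *listed* by $\phi$ if $\phi_J>0$.

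**Lemma 2 (Fixed-point criterion).** *Let $\Theta$ be a finite-dimensional cube. Let $\theta\mapsto f_\theta\in\mathcal L_\kappa$ and $\Psi:\Phi_N\to\Theta$ be continuous, and let $\epsilon'>\epsilon$. Suppose that every $\phi\in\Phi_N$ lists a set $J$ with $\Delta_{f_{\Psi(\phi)}}(J)\ge\epsilon'$. Then $N_\epsilon\ge N+1$.*

*Proof.* Let $D_\theta$ be the law of $f_\xi$, where $\xi$ is the projection onto $\Theta$ of a $\mathcal N(\theta,\sigma^2I)$ vector. Let $F_\theta$ be its risk. As $\sigma\to0$, we have $F_\theta(w)\to f_\theta(w)$ uniformly in $\theta$ and in $\|w\|\le\sqrt k$. Fix $\sigma>0$ so that
$$|\Delta_{F_\theta}(J)-\Delta_{f_\theta}(J)|<\epsilon'-\epsilon\quad\text{for all }\theta,J.$$

Fix $n$ and a selector, and let $P_J(\theta)$ be its probability of returning $J$ under $D_\theta$. This function is continuous, because $D_\theta^n$ is continuous in total variation.

Suppose that for every $\theta$, some set that is $\epsilon$-accurate for $F_\theta$ has $P_J(\theta)>1/(N+1)$. Then the continuous weights
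$$\Big(P_J(\theta)-\frac1{N+1}\Big)_+\big(\epsilon'-\Delta_{f_\theta}(J)\big)_+$$
have positive sum, and at most $N$ of them are nonzero. Normalizing them gives a continuous map $\phi:\Theta\to\Phi_N$.

By Brouwer's theorem [11], some $\theta$ satisfies $\theta=\Psi(\phi(\theta))$. Every set listed by $\phi(\theta)$ has $\Delta_{f_\theta}(J)<\epsilon'$, which contradicts the hypothesis. ∎

**Lemma 3 (Sparse statistics give short lists).** *Let $\mathcal L$ be a closed convex subset of $\mathcal L_\kappa^{\rm res}$. Let $T$ be a continuous map from $\mathcal L$ to a Euclidean space, with $\|T(F)\|_0\le d$ for all $F$. Suppose that for each $F$ there is $J\in\mathcal J$ such that*
$$\Delta_{F'}(J)<\epsilon\quad\text{whenever }T(F')=T(F).$$
*Then list size $d+1$ is achievable on $\mathcal L$.*

*Proof.* The image $Y=T(\mathcal L)$ is a compact subset of a finite union of subspaces of dimension at most $d$. Its covering dimension is therefore at most $d$. By hypothesis, the relatively open sets
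$$O_J=Y\setminus T(\{F:\Delta_F(J)\ge\epsilon\})$$
cover $Y$.

By the shrinking characterization of covering dimension [9], there is an open cover $V_J\subseteq O_J$ in which each point lies in at most $d+1$ sets. There is also a closed cover $E_J\subseteq V_J$. By compactness, for some $\gamma>0$ and every $J$, all points of $Y$ within distance $\gamma$ of $E_J$ lie in $V_J$.

The selector returns the first $J$ with $T(F_S)\in E_J$. The list for $F$ is $\{J:T(F)\in V_J\}$. It has at most $d+1$ members, all accurate, and it contains the output whenever $\|T(F_S)-T(F)\|\le\gamma$.

By compactness of $\mathcal L$, this last inequality holds once $F_S$ and $F$ are close enough at a fixed finite set of points. Hoeffding's inequality shows that its probability tends to one uniformly in $D$. ∎

We call a nonnegative measure $\mu$ on $s$-sets *$r$-spread outside $B$* if it is supported on sets containing $B$ and
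$$\mu\{A:i\in A\}\le r|\mu|\quad\text{for every }i\notin B.$$
Here $|\mu|$ is the total mass. This property is preserved by sums and nonnegative multiples.

**Lemma 4 (Continuous spread decomposition).** *Let $0<r<1$. Every measure $\pi$ on $s$-sets with $|\pi|\le1$ has a decomposition $\pi=\sum_{|B|\le s}\pi^B$ such that:*

- *$\pi^B$ is $r$-spread outside $B$;*
- *$\pi^B$ depends continuously on $\pi$;*
- *at most $C_0=C_0(s,r)$ of the measures $\pi^B$ are nonzero.*

*Proof.* Let $\nu=\lceil s/r\rceil\ge2$. Consider all decompositions in which $\pi^B$ is $\frac{s-|B|}\nu$-spread outside $B$. They form a polytope. It is nonempty, since the mass of each $A$ can be assigned to $B=A$. Choose the unique minimizer of
$$\sum_B|B|\,|\pi^B|+\frac14\sum_{B,A}\pi^B(A)^2.$$
Only the right-hand sides of the linear constraints depend on $\pi$. By Hoffman's bound [12], the polytope is Lipschitz in $\pi$ in Hausdorff distance. The unique minimizer is thus continuous in $\pi$.

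Suppose that $\nu$ distinct sets $B_1,\dots,B_\nu$ of the same size $l$ carry nonzero pieces and form a sunflower. This means that all their pairwise intersections equal one set $B_0$, and so $|B_0|\le l-1$. For small $\tau>0$, move the measure $\tau\pi^{B_a}/|\pi^{B_a}|$ from $B_a$ to $B_0$, for each $a=1,\dots,\nu$.

Each $i\notin B_0$ lies in at most one $B_a$. The moved measure has total mass $\nu\tau$, and it gives $\{A:i\in A\}$ mass at most
$$\tau+\nu\tau\frac{s-l}\nu\le\nu\tau\frac{s-|B_0|}\nu.$$
The new decomposition is therefore feasible. The linear part of the objective falls by at least $\nu\tau$. All entries remain in $[0,1]$, so the quadratic part rises by at most $\nu\tau/2$. This contradicts minimality.

The Erdős–Rado lemma [10] says that a family of $l$-sets with no sunflower of size $\nu$ has at most $l!(\nu-1)^l$ members. Summing over $l\le s$ gives $C_0$. ∎

**Lemma 5 (An operator inequality).** *Let $E$ be a finite measure space of total mass $x$, and let $m\ge2$ and $0\le q<1$. Let $Q$ be a self-adjoint operator on $L^2(E)$ with nonnegative entries and $q\le Q1\le1$ pointwise. Put $v=1-Q1$. Then, for every $u$,*
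$$\langle v,u\rangle^2\le x\,\frac{(1-q)^2}{1-q^2/m}\Big(\|u\|^2-\frac1m\|Qu\|^2\Big).$$

*Proof.* Cauchy–Schwarz gives $(Qu)^2\le(Q1)\,Q(u^2)$ pointwise, so $\|Qu\|^2\le\langle Q^21,u^2\rangle$. Put
$$\omega=m-Q^21=m-1+v+Qv.$$
Then $\langle\omega,u^2\rangle\le m\|u\|^2-\|Qu\|^2$. Also $\langle v,u\rangle^2\le\langle1,v^2/\omega\rangle\langle\omega,u^2\rangle$. It therefore suffices to show that $\langle1,v^2/\omega\rangle\le xy^2/(m-q^2)$, where $y=1-q$.

Let $\zeta=y-v\ge0$. Since $Qv+Q\zeta=yQ1\ge qy$,
$$m-q^2=m-1+y+qy\le(m-1+y+Qv)(1+Q\zeta).$$
Using $0\le v\le y\le1$, we obtain
$$\frac{v^2}\omega\le\frac{vy}{m-1+y+Qv}\le\frac{y\,v(1+Q\zeta)}{m-q^2}\le\frac{y\,(y-\zeta+Q\zeta)}{m-q^2}.$$
Integrate this inequality and use $\langle1,Q\zeta\rangle=\langle Q1,\zeta\rangle\le\langle1,\zeta\rangle$. ∎

## Appendix B. Proofs of Main Results

Expanding (1) gives the identity
$$\beta k(s-j)^2-(k-s)(ks-j^2)=k(s-j)^2(\kappa-\kappa_j),\qquad 0\le j<s. \tag{A.1}$$

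### B.1 Proof of Theorem 1

**A key lemma.** Fix $a\in[0,1]$. For $g\in[0,1]^p$ and weights $t_A\in[0,1]$, define
$$Z_t=\operatorname{conv}\big(\{0\}\cup\{a\,t_A\mathbf 1_A:|A|=s\}\big),$$
$$f_{g,t}(w)=\frac12\|w\|^2-\langle g,w\rangle+\frac\beta2\operatorname{dist}(w,Z_t)^2.$$
Half the squared distance to a closed convex set is convex and 1-smooth. Since $0\in Z_t$, we have $f_{g,t}(0)=0$ and $\nabla f_{g,t}(0)=-g$. Hence $f_{g,t}\in\mathcal L_\kappa$, and it depends continuously on $(g,t)$.

**Lemma 6.** *Let $0\le j\le s$ and $J\in\mathcal J$. Suppose that $t_A=0$ whenever $|A\cap J|>j$. Suppose also that some $s$-set $A_0$ has $t_{A_0}=1$ and $g=1$ on $A_0$. Then*
$$2\kappa\,\Delta_{f_{g,t}}(J)\ge s-\|g_J\|^2+\beta\big[2a(s-j)-a^2(s-j^2/k)\big].$$

*Proof.* Write the squared distance as a minimum over $z\in Z_t$, and minimize first over $w$. For any $I\in\mathcal J$, the minimizer supported on $I$ is $(g+\beta z)_I/\kappa$. This gives
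$$-2\kappa f_{g,t}(I)=\|g_I\|^2+\beta\max_{z\in Z_t}\big\{2\langle g_I,z\rangle-\|z_I\|^2-\kappa\|z_{I^c}\|^2\big\}.$$
For $I=A_0$, the choice $z=a\mathbf 1_{A_0}$ shows that the right side is at least $s+\beta s(2a-a^2)$.

For $I=J$, every $z\in Z_t$ is nonnegative and satisfies $y:=\sum_{i\in J}z_i\le ja\le k$. The expression in braces is thus at most
$$2y-y^2/k\le2ja-j^2a^2/k.$$
Subtracting the two bounds proves the lemma. ∎

For $\tau>0$ and $\phi\in\Phi_N$, define the continuous weights
$$t_A(\phi)=\prod_{J:\,|A\cap J|>j}(1-\phi_J/\tau)_+. \tag{A.2}$$
Every $J$ with $\phi_J\ge\tau$ satisfies the first hypothesis of Lemma 6. If $A_0$ meets every listed set in at most $j$ elements, then $t_{A_0}(\phi)=1$.

*Proof of Theorem 1.* Let $R$ be the claimed bound, and let $N=\lceil R\rceil-1$. We may assume $N\ge1$. Take $g=\mathbf 1$, use (A.2) with $\tau=1/N$, and set
$$a=\frac{k(s-j)}{ks-j^2}\in(0,1].$$

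Fix $\phi\in\Phi_N$. A uniformly random $s$-set meets a given $J\in\mathcal J$ in more than $j$ elements with probability at most
$$\binom k{j+1}\binom s{j+1}\Big/\binom p{j+1}=\frac1R<\frac1N.$$
By the union bound, some $A_0$ has $t_{A_0}(\phi)=1$. Also, some $J$ has $\phi_J\ge1/N$. For this $J$, Lemma 6 and (A.1) give
$$2\kappa\,\Delta_{f_{g,t(\phi)}}(J)\ge s-k+\beta\frac{k(s-j)^2}{ks-j^2}=2\kappa\epsilon_j.$$
Lemma 2 yields $N_\epsilon\ge N+1\ge R$.

If $k=s$, take $j=s-1$. Then $\kappa_j=1$ and $R=\binom ps$, which matches empirical best subset selection. ∎

### B.2 Proof of Theorem 2

**Choosing the signal.** Let $1\le N<p$, $1\le M\le p$ and $\eta>0$. For $\phi\in\Phi_N$, put
$$y(\phi)=\sum_J\phi_J\mathbf 1_J+\zeta,$$
where $\zeta\in[0,\eta]^p$ is a fixed vector chosen as follows.

The vectors $\sum_J\phi_J\mathbf 1_J$ lie in finitely many affine subspaces of dimension at most $N-1$. The vectors with $N+1$ equal coordinates lie in finitely many subspaces of dimension $p-N$. These dimensions sum to less than $p$. So, for almost every $\zeta$, no $y(\phi)$ has $N+1$ equal coordinates. Fix such a $\zeta$. By compactness, there is $\gamma\in(0,\eta]$ such that no $N+1$ coordinates of any $y(\phi)$ lie in an interval of length $\gamma$.

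Let $y_{(M)}$ be the $M$-th smallest coordinate of $y(\phi)$, and define the continuous function
$$g_i(\phi)=\min\Big\{1,\Big(1-\frac{y_i-y_{(M)}}\gamma\Big)_+\Big\}.$$
At least $M$ entries of $g$ equal one, and at most $M+N-1$ are nonzero. The nonzero entries sit at the smallest coordinates of $y$. The mean of all coordinates of $y$ is at most $k/p+\eta$. Finally,
$$\sum_J\phi_J\|g_J\|^2\le\sum_iy_ig_i^2. \tag{A.3}$$

*Proof of (a).* It suffices to treat $\kappa=1$, where $f_{g,t}=f_g$ does not depend on $t$. Take $M=1$ and $N=\lceil ps/k\rceil-1$, so that $s\le N<p$.

On the support of $g$ we have $y_i\le k/p+2\eta$. By (A.3), some listed $J$ satisfies $\|g_J\|^2\le(k/p+2\eta)\|g\|^2$. The $s$ largest entries of $g$ have squared norm at least $(s/N)\|g\|^2$. Since $\|g\|\ge1$ and $ps-Nk\ge1$, for small $\eta$ we get
$$2\Delta_{f_g}(J)\ge\frac sN-\frac kp-2\eta\ge\frac1{p^2}-2\eta>2\epsilon.$$
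Lemma 2 gives the claim. ∎

*Proof of (b).* Take $N=\lceil X-ks\sqrt X\rceil-1$, which we may assume is positive, and $M=\lceil ks\sqrt N\rceil$. Then $M+N-1<X<p$, where the last inequality uses $k\ge\kappa s$. Choose $\eta>0$ and $\tau\in(0,1/N)$ so small that
$$b:=\frac{(M+N-1)(k/p+\eta)}{1-N\tau}<\frac{Xk}p.$$
Use $g(\phi)$ together with (A.2), taking $j=1$ and $a=(s-1)/s$.

The right side of (A.3) is at most $(M+N-1)(k/p+\eta)$. The sets with $\phi_J\ge\tau$ carry mass at least $1-N\tau$. One of them therefore satisfies $\|g_J\|^2\le b$.

Now fix $M$ coordinates on which $g=1$, and draw a uniform $s$-subset of them. For $s\ge2$, it meets a given listed set in two or more elements with probability at most
$$\binom k2\binom s2\Big/\binom M2<\frac{k^2s^2}{M^2}\le\frac1N.$$
For $s=1$ this probability is zero. A set $A_0$ as in Lemma 6 thus exists, and
$$2\kappa\,\Delta_{f_{g,t}}(J)\ge s+\beta\frac{(s-1)^2}s-b>2\kappa\epsilon.$$
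The middle expression does not depend on $\phi$. Lemma 2 gives $N_\epsilon\ge N+1$. ∎

### B.3 Proof of Theorem 3

In this proof and the next, we use the probability distribution on $s$-sets given by
$$\pi_F(A)\propto\big(\epsilon/2-\Delta_F(A)\big)_+. \tag{A.4}$$
It is well defined and continuous in $F$. For a random vector $W$, write $\operatorname{Var}W=\mathbb E\|W-\mathbb EW\|^2$.

**Sparsifying the mean.** Draw $A\sim\pi_F$, and put $W=w^A$, $w=\mathbb EW$ and $x_i=\mathbb P(i\in A)$. Then $\mathbb EF(W)\le F^*+\epsilon/2$. By Cauchy–Schwarz,
$$\operatorname{Var}W\ge\sum_{i:\,x_i>0}w_i^2(1/x_i-1).$$

Let $c=\kappa$ for $\mathcal L_\kappa$, and $c=4\kappa$ for $\mathcal L_\kappa^{\rm res}$. Put $y_i=cx_i/(1+(c-1)x_i)$. Then $y\in[0,1]^p$ and $\sum_iy_i\le cs\le s'$. The polytope defined by $y\in[0,1]^p$ and $\sum_i y_i\le s'$ has integral vertices. So there is a random set $I$ with $|I|\le s'$ and $\mathbb P(i\in I)=y_i$.

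Set $V_i=w_i/y_i$ for $i\in I$, and $V_i=0$ otherwise. Since $1/y_i-1=(1/x_i-1)/c$, we have
$$\|V\|_0\le s',\qquad\mathbb EV=w,\qquad\operatorname{Var}V\le\frac1c\operatorname{Var}W.$$

**A quadratic majorant.** Let
$$G_0(v)=F(w)+\langle\nabla F(w),v-w\rangle+\frac\kappa2\|v-w\|^2.$$
On $\mathcal L_\kappa$, take $G=G_0$. Then $F\le G$, and strong convexity gives
$$\mathbb EG(V)\le F(w)+\tfrac12\operatorname{Var}W\le\mathbb EF(W).$$

On $\mathcal L_\kappa^{\rm res}$, take $G=G_0+\frac\kappa2\operatorname{Var}V$. For $k$-sparse $v$, convexity and restricted smoothness give
$$F(v)\le\mathbb EF(w+v-V)\le G(v).$$
If $W'$ is an independent copy of $W$, convexity and restricted strong convexity give
$$F(w)\le\mathbb EF\Big(\frac{W+W'}2\Big)\le\mathbb EF(W)-\frac14\operatorname{Var}W.$$
Hence, again, $\mathbb EG(V)=F(w)+\kappa\operatorname{Var}V\le\mathbb EF(W)$.

In both cases, $G(v)=\text{const}+\frac\kappa2\|v-\theta\|^2$, where $\theta=w-\nabla F(w)/\kappa$ is continuous in $F$. Consequently, every $J\in\mathcal J$ with $\|\theta_J\|\ge\|\mathrm H_{s'}(\theta)\|$ satisfies
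$$F(J)\le\min_{\|v\|_0\le s'}G(v)\le\mathbb EG(V)\le F^*+\epsilon/2.$$

**The statistic.** Partition $[p]$ into $L=\lceil p/\lfloor k/s'\rfloor\rceil$ fixed blocks of size at most $\lfloor k/s'\rfloor$. Let $u_l$ be the squared norm of $\theta$ on block $l$, and let $J$ be the union of the $s'$ blocks with the largest $u_l$.

Then $|J|\le k$. The $s'$ largest entries of $\theta$ lie in at most $s'$ blocks, so $\|\theta_J\|\ge\|\mathrm H_{s'}(\theta)\|$. With ties broken by index, $J$ is determined by
$$T(F)=(u_2-u_1,\dots,u_L-u_1)\in\mathbb R^{L-1}.$$
Lemma 3 gives list size $L$. ∎

### B.4 Proof of Theorem 4

**Reductions.** The case $j=s$ follows from empirical best subset selection, and the case $\kappa=1$ from Theorem 3. In the remaining cases, $1<\kappa\le\kappa_j$ with $j<s$. This forces $m:=k/s\ge2$.

If $\kappa=\kappa_j$, replace each loss $\ell$ by $(\ell+\frac\rho2\|\cdot\|^2)/(1+\rho)$, with $\rho=\epsilon/s$. The new losses lie in $\mathcal L_{\kappa'}$, where $\kappa'=(\kappa+\rho)/(1+\rho)<\kappa_j$. Since $\|w^A\|^2\le s$, a set that is $\frac\epsilon{2(1+\rho)}$-accurate for the new risk is $\epsilon$-accurate for the original one.

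We may thus assume $1<\kappa<\kappa_j$. With $q=j/s$, identity (A.1) gives
$$\vartheta:=\left(\frac{\beta(1-q)^2}{(m-1)(1-q^2/m)}\right)^{1/2}<1. \tag{A.5}$$

**A key lemma.** Consider a fixed set $K$ and a random pair of sets $(A,B)$, with $|A|=s$, such that:

1. $K\subseteq A$, and $x_i:=\mathbb P(i\in A)\le r$ for $i\notin K$.
2. $B\subseteq A$, and $\mathbb P(i\in A\mid B)\le r$ for $i\notin B$.
3. $\mathbb P(i\in B\mid A)\ge q$ for $i\in A$.

Given vectors $z^A\in\mathbb R^p$, put
$$b=\mathbb Ez^A,\qquad h^B=\mathbb E[z^A\mid B]-b,\qquad\mathcal V=\mathbb E\|z^A-b\|^2+\sum_{i\notin K}x_ib_i^2.$$
Draw independent copies $A_1,\dots,A_m$ of $A$. Define a random support and random mixture weights by
$$J=\bigcup_{l=1}^mA_l,\qquad\lambda_B=\frac1m\sum_{l=1}^m\mathbb P(B\mid A=A_l). \tag{A.6}$$
Note that $|J|\le k$. For $\alpha\in(0,1)$, define
$$C_I(z)=\|z_I\|^2+\kappa\|z_{I^c}\|^2,$$
$$U(h)=\Big\|\Big(b+\alpha\sum_B\lambda_Bh^B\Big)_J\Big\|^2+\kappa\sum_B\lambda_B\big\|(b+\alpha h^B)_{J^c}\big\|^2.$$

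**Lemma 7.** *Under (A.5), there are $\alpha,r\in(0,1)$ and $c>0$, depending only on $m,q,\kappa$, such that conditions 1–3 imply*
$$\mathbb EU(h)\le\mathbb EC_A(z^A)-c\mathcal V.$$

*Proof.* Both sides are sums over coordinates. Fix $i$, and let $\mathcal D_i$ be its contribution to $\mathbb EC_A(z^A)-\mathbb EU(h)$. Within this proof, norms and inner products of functions of $A$ are taken in $L^2$ of the law of $A$.

Put $g(A)=z^A_i-b_i$, which has mean zero. Define
$$Pu=\mathbb E\big[\mathbb E[u\mid B]\mid A\big].$$
The operator $P$ is a self-adjoint contraction with nonnegative entries, and it preserves constants and means. Also put
$$Y=\sum_B\lambda_Bh_i^B=\frac1m\sum_l(Pg)(A_l),\qquad Y_2=\sum_B\lambda_B(h_i^B)^2.$$

If $i\in K$, then $i$ always lies in $A$ and in $J$. Hence
$$\mathcal D_i=\|g\|^2-\alpha^2\mathbb EY^2\ge(1-\alpha^2)\|g\|^2.$$

Now let $i\notin K$. Write
$$x=x_i,\quad e=1\{i\in A\},\quad g_1=eg,\quad g_0=(1-e)g,\quad\mathcal V_i=xb_i^2+\|g\|^2.$$
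Independence and $\mathbb E[Pg]=0$ give $\mathbb E[1_{i\notin J}Y]=-(1-x)^{m-1}\langle e,Pg\rangle$. Expanding the squares, we obtain
$$\begin{aligned}\mathcal D_i={}&\beta b_i^2\big(1-x-(1-x)^m\big)-2\beta b_i\big(\langle e,g\rangle-\alpha(1-x)^{m-1}\langle e,Pg\rangle\big)\\&+\|g_1\|^2+\kappa\|g_0\|^2-\alpha^2\mathbb E[1_{i\in J}Y^2]-\kappa\alpha^2\mathbb E[1_{i\notin J}Y_2].\end{aligned} \tag{A.7}$$

*Step 1: the effect of spreadness.* Suppose that $u=eu$. Since $i\notin A$ implies $i\notin B$, condition 2 and conditional Cauchy–Schwarz give
$$\mathbb E\big[(1-e)\,\mathbb E[u\mid B]^2\big]\le r\|u\|^2. \tag{A.8}$$
By Jensen's inequality, the operator $(1-e)Pe$ has norm at most $\sqrt r$. So does its adjoint $eP(1-e)$. With $Q=ePe$, it follows that
$$\|ePg-Qg_1\|\le\sqrt r\,\|g_0\|.$$

Using this bound and $x\le r$, we estimate the terms of (A.7). First,
$$1-x-(1-x)^m\ge(m-1)x-\tfrac12m^2rx,$$
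$$\big|(1-x)^{m-1}\langle e,Pg\rangle-\langle e,Qg_1\rangle\big|\le m\sqrt{rx}\,\|g\|.$$
Next, $1_{i\in J}\le\sum_le(A_l)$. The cross terms in $\mathbb E[e(A_1)Y^2]$ vanish because $\mathbb E[Pg]=0$. Therefore
$$\mathbb E[1_{i\in J}Y^2]\le m\,\mathbb E[e(A_1)Y^2]\le\frac1m\|ePg\|^2+x\|g\|^2\le\frac1m\|Qg_1\|^2+2\sqrt r\,\|g\|^2.$$
Finally, (A.8) and Minkowski's inequality give
$$\mathbb E[1_{i\notin J}Y_2]\le\mathbb E\big[(1-e)\,\mathbb E[g\mid B]^2\big]\le\big(\|g_0\|+\sqrt r\,\|g_1\|\big)^2\le\|g_0\|^2+2\sqrt r\,\|g\|^2.$$

When these estimates are substituted into (A.7), the errors sum to at most
$$\kappa\sqrt r\,(m^2/2+m+4)\,\mathcal V_i\le2\kappa m^2\sqrt r\,\mathcal V_i.$$
Replacing $\alpha$ by one in the term linear in $b_i$ costs at most a further $\beta(1-\alpha)(xb_i^2+\|g_1\|^2)$. Put
$$v=e-Qe,\qquad\mathcal Q=\|g_1\|^2-\frac1m\|Qg_1\|^2\ge\frac12\|g_1\|^2.$$
We have shown that
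$$\begin{aligned}\mathcal D_i\ge{}&\big[\beta(m-1)xb_i^2-2\beta b_i\langle v,g_1\rangle+\mathcal Q\big]-\beta(1-\alpha)(xb_i^2+\|g_1\|^2)\\&+\kappa(1-\alpha^2)\|g_0\|^2-2\kappa m^2\sqrt r\,\mathcal V_i.\end{aligned} \tag{A.9}$$

*Step 2: the main term.* On $E=\{A:i\in A\}$, condition 3 and $B\subseteq A$ give $q\le Qe\le1$. Lemma 5 and (A.5) yield
$$|2\beta b_i\langle v,g_1\rangle|\le2\vartheta\sqrt{\beta(m-1)xb_i^2\,\mathcal Q}\le\vartheta\big(\beta(m-1)xb_i^2+\mathcal Q\big).$$
The bracket in (A.9) is therefore at least $c_0(xb_i^2+\|g_1\|^2)$, where $c_0=(1-\vartheta)\min\{\beta,1/2\}$.

Choose
$$\alpha=1-\frac{c_0}{2\beta},\qquad c=\frac12\min\Big\{\frac{c_0}2,\ 1-\alpha^2\Big\},\qquad r=\Big(\frac c{2\kappa m^2}\Big)^2.$$
Then $\mathcal D_i\ge c\mathcal V_i$ for $i\notin K$, and $\mathcal D_i\ge c\|g\|^2$ for $i\in K$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.* Take $\alpha,r,c$ from Lemma 7, and put $\eta=c/(12\kappa k)$.

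*Step 1: majorants.* Call $(d,z)\in\mathbb R\times\mathbb R^p$ a *majorant* of $F$ if
$$F(w)\le\frac12\|w\|^2+\frac\beta2\|w-z\|^2+\frac\beta{2\kappa}d\quad\text{for all }w. \tag{A.10}$$
The function $f=F-\frac12\|\cdot\|^2$ is convex and $\beta$-smooth. Condition (A.10) says that $f(z+u)\le\frac\beta2\|u\|^2+\frac\beta{2\kappa}d$ for every $u$. The majorants of $F$ therefore form a convex set.

Minimizing (A.10) over vectors supported on $I\in\mathcal J$ gives
$$\frac{2\kappa}\beta F(I)\le d+C_I(z). \tag{A.11}$$
For each $s$-set $A$, let $z^A=w^A-\nabla f(w^A)/\beta$, and choose $d^A$ so that (A.10) is an equality at $w^A$. By smoothness, $(d^A,z^A)$ is a majorant. It is continuous in $F$. Since it touches $F$ at the minimizer on $A$,
$$\frac{2\kappa}\beta F(A)=d^A+C_A(z^A). \tag{A.12}$$

*Step 2: decomposition.* Apply Lemma 4 to the distribution (A.4), obtaining $\pi_F=\sum_K\pi^K$. For each $K$ and each $j$-set $I$, apply Lemma 4 again to the measure
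$$A\longmapsto\binom sj^{-1}1\{I\subseteq A\}\,\pi^K(A).$$
Call the resulting pieces $\pi^{K,I,B}$. Because $r<1$, every nonzero piece has $B\supseteq I$.

Define a joint law, continuous in $F$, by
$$\mathbb P(A,K,B)=\sum_I\pi^{K,I,B}(A).$$
At most $C_0$ values of $K$, and at most $C_0^2\binom pj$ pairs $(K,B)$, have positive probability.

Conditionally on any such $K$, conditions 1 and 2 hold by construction. Condition 3 holds because, given $A$ and $K$, the set $I$ is a uniform $j$-subset of $A$, and $B\supseteq I$.

*Step 3: the statistic.* For $K$ and $(K,B)$ of positive probability, define
$$(\bar d,b)=\mathbb E[(d^A,z^A)\mid K],\qquad(\bar d^B,\,b+h^B)=\mathbb E[(d^A,z^A)\mid K,B].$$
We suppress $K$ in the notation. All these pairs are majorants of $F$. Let $\hat h^B$ agree with $h^B$ on $K$, and set
$$\hat h_i^B=\operatorname{sign}(h_i^B)\big(|h_i^B|-\eta\|h^B\|\big)_+\quad\text{for }i\notin K.$$
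This vector has at most $s+\eta^{-2}$ nonzero entries.

Let $T(F)$ consist of:

- the number $F^*$;
- for every $K$, the block $\mathbb P(K)\cdot(1,\bar d,b)$;
- for every $(K,B)$, the block $\mathbb P(K,B)\cdot\big(1,\bar d^B,\langle b,h^B\rangle,\|h^B\|,\hat h^B\big)$.

A block is zero when its probability is zero. The conditional quantities are uniformly bounded by Lemma 1, and they are continuous wherever they are defined. Hence $T$ is continuous. Moreover,
$$\|T(F)\|_0\le1+C_0(p+2)+C_0^2\binom pj\big(4+s+\eta^{-2}\big)=O(p^j),$$
with a constant independent of $\epsilon$.

*Step 4: the statistic determines an accurate support.* Fix $F$, and condition on one $K$ of positive probability. Draw $(J,\lambda)$ as in (A.6). Let $F'$ be any risk with $T(F')=T(F)$.

The quantities $\bar d$, $b$ and $\bar d^B$ are the same for $F'$ as for $F$. Each vector $h'^B$ of $F'$ has the same norm as $h^B$, the same inner product with $b$, and the same entries on $K$. In addition,
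$$\|h'^B-h^B\|_\infty\le2\eta\|h^B\|.$$

Put $d_\lambda=(1-\alpha)\bar d+\alpha\sum_B\lambda_B\bar d^B$. The pair $\big(d_\lambda,\ b+\alpha\sum_B\lambda_Bh'^B\big)$ is a convex combination of majorants of $F'$. By (A.11) and Jensen's inequality on $J^c$,
$$\frac{2\kappa}\beta F'(J)\le d_\lambda+U(h').$$

To compare $U(h')$ with $U(h)$, write
$$\|(b+\alpha h^B)_{J^c}\|^2=\|b+\alpha h^B\|^2-\|(b+\alpha h^B)_J\|^2.$$
The first term on the right is unchanged when $h$ is replaced by $h'$. So only the coordinates in $J\setminus K$ contribute to $U(h')-U(h)$. With $H^2=\sum_B\lambda_B\|h^B\|^2$, each such coordinate contributes at most
$$4(1+\kappa)\eta\,(H|b_i|+H^2)\le12\kappa\eta\,(b_i^2+H^2).$$
Therefore
$$\frac{2\kappa}\beta F'(J)\le d_\lambda+U(h)+12\kappa\eta\big(\|b_{J\setminus K}\|^2+kH^2\big). \tag{A.13}$$

The right side of (A.13) does not depend on $F'$. We bound its expectation over $(J,\lambda)$. We have
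$$\mathbb Ed_\lambda=\bar d,\qquad\mathbb P(i\in J)\le kx_i,\qquad\mathbb EH^2\le\mathbb E\|z^A-b\|^2.$$
The last term of (A.13) thus has expectation at most $12\kappa k\eta\mathcal V=c\mathcal V$. By Lemma 7, (A.12) and (A.4), the whole right side has expectation at most
$$\mathbb E\big[d^A+C_A(z^A)\big]=\frac{2\kappa}\beta\,\mathbb EF(A)\le\frac{2\kappa}\beta\,(F^*+\epsilon/2).$$

Fix a realization $(J,\lambda)$ for which the right side of (A.13) is at most this value. The statistic includes $F^*$, so this single set $J$ satisfies $\Delta_{F'}(J)\le\epsilon/2$ for every $F'$ with $T(F')=T(F)$. Lemma 3 now gives list size $O(p^j)$. ∎
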